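# Questions, Bits and Regret: What It Takes to Catch Up with an Informed Bandit Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing a bandit problem can often consult a source that is better informed but does not know the optimal arm. We study how much the learner must be told in order to perform as well as that source. For Gaussian bandits with $K$ arms and horizon $T$, we determine, to within one question, how many answers of $R=T^b$ bits are needed to come within a factor $\rho=T^r$ of the source's Bayesian regret. The threshold is
$$
\frac{\log(T/\rho^2)}{\log(\rho R^2)}+\frac{\log(\sqrt T/\rho)}{\log(\rho R^{2/(K-2)})},
$$
where the second term is absent for $K=2$. In particular, matching the source with $q$ questions takes $T^{K/(4q)+o(1)}$ bits. With polylogarithmic answers, the best regret ratio is $T^{3/(2q+O(1))}$ for every $K\ge3$. The lower bound holds even when the source's knowledge has only $O(1+\log q)$ bits of mutual information with the model. The upper bound is attained by a learner that does not use the prior and that emulates any policy on every instance.

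## 1 Introduction

In a sequential decision problem, an agent learns by acting and pays for what it learns in regret. It may also learn from an outside source, such as a human expert or a language model. Such a source seldom knows which decision is optimal. More often its knowledge is conditional: it knows what to do once certain features of the task have been measured.

Shufaro, Merlis, Weinberger and Mannor (2025) ask how much information an agent must query to catch up with a better-informed agent. They measure information by the mutual information $R\le\log K$ between the optimal decision and the history. Their Propositions 4.1 and 4.3 state a regret lower bound of order $\sqrt{KT\log K/R}$ and an upper bound of order $\log K\sqrt{KT/R}$, which they use to convert between bits and regret.

If the source knows the optimal arm, $\lceil\log K\rceil$ bits are indeed enough. Conditional knowledge behaves differently. A learner that asks early must be told what to do in many situations that will never arise. A learner that asks late has already played without guidance. This leads to our question:

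*How many questions, and how many bits per answer, does it take to catch up with an informed source?*

### 1.1 Contributions

**A limit on mutual-information accounting.** Theorem 3.2 constructs sources with regret $O(\log T)$ that hold at most $\log(3q+5)$ bits of mutual information about the entire model. A learner with $q$ questions nevertheless suffers polynomial regret unless the answers are polynomially long. Hence no function of $K$, $q$ and mutual information bounds the number of bits that must be queried.

**Emulating any policy with few questions.** Theorem 4.4 gives a protocol that competes with an arbitrary policy held by the source, separately on each instance. The policy is first reduced to a table of commands. The learner then requests only the part of the table that it may need next.

**A three-way trade-off.** The two bounds differ by at most one question. They have the same threshold when $K=2$, and when the goal is to match the source's regret. Table 1 lists three consequences.

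Section 2 defines the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 discusses related work, and Section 6 concludes. All proofs are in the appendix.

## 2 Setting and Preliminaries

A model is a vector $\mu\in[0,1]^K$, with $K\ge2$. Pulling arm $a$ earns $\mu_a$ and reveals an independent observation with law $N(\mu_a,1)$. This is a single-context task in the framework of Shufaro et al. (2025). Let $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. A policy $p$ that pulls $A_1,\dots,A_T$ has regret $\mathrm{Reg}(p,\mu)=\mathbb E\sum_t\Delta_{A_t}$.

The source's knowledge is a discrete random variable $Z$. A prior $P$ is a joint law of $(\mu,Z)$, and the observation noise is independent of both. An agent that knows $Z$ can achieve
$$
\mathcal{BR}^Z_P(T)=\inf_{(p_z)}\mathbb E_P\,\mathrm{Reg}(p_Z,\mu).
$$

The learner knows $P$ but not $Z$. It may ask at most $q\ge1$ questions, at times that it chooses adaptively. The source speaks only when asked. Each answer is a string of $\lfloor R\rfloor$ bits, which may depend on $Z$, the learner's whole history, and a shared independent seed $U$. The seed contains all the randomness of both parties. Let $\mathcal{BR}_P(T;q,R)$ be the infimum of the learner's Bayesian regret over such protocols. The worst-case ratio is
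$$
\rho^*(T,q,R)=\sup_P\frac{\mathcal{BR}_P(T;q,R)}{1+\mathcal{BR}^Z_P(T)}.
$$

**Example 2.1 (Conditional knowledge).** Two treatments have almost the same unknown baseline response. For each possible baseline, an expert knows which treatment is slightly better. Before the baseline is measured, the expert's whole table is relevant. Afterwards, only one entry is.

**The threshold.** Fix $0\le r<1/2$ and $b\ge0$ with $r+b>0$. These are the exponents of the regret ratio and of the answer length. Define
$$
\Psi=\Psi_1+\Psi_2,\qquad \Psi_1=\frac{1-2r}{r+2b},\qquad \Psi_2=\frac{1/2-r}{r+2b/(K-2)},
$$
with $\Psi_2=0$ when $K=2$.

**Additional notations.** We write $\log$ for the base-2 logarithm and $x_+=\max(x,0)$. The parameters $K,q,r,b$ are fixed and $T$ is large. Constants may depend on the fixed parameters. The notations $\tilde O$ and $\lesssim$ also hide powers of $\ln T$.

**Table 1.** Consequences for $q$ questions (Corollary 4.5). Factors $T^{o(1)}$ are omitted.

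| Problem | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| Matching the source | Bits | $T^{K/(4q)}$ | $T^{K/(4q)}$ |
| $K=2$, $R=T^b$, $0<b<1/(2q)$ | Ratio | $(T/R^{2q})^{1/(q+2)}$ | $(T/R^{2q})^{1/(q+2)}$ |
| $K\ge3$, polylogarithmic $R$ | Ratio | $T^{3/(2q+8)}$ | $T^{3/(2q+6)}$ |

## 3 Regret Lower Bounds Using Nested Tables

We nest $q+1$ copies of Example 2.1. Arms 1 and 2 are nearly tied, and all other arms are clearly worse. The leading digits of the means form an address into each of $q+1$ random tables held by the source. Reading address $i$ takes about $n_i$ pulls of a good arm and $L_i$ pulls of each bad arm. The entry at that address either names the optimal arm or says to read further.

The learner must pass through one of these stages without asking. If earlier answers were too short to cover the relevant entries, it then risks exploring $\rho$ times longer than necessary. The prior is weighted so that every stage contributes comparably to the regret.

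**Proposition 3.1.** *There are $c,C>0$, depending only on $K$ and $q$, with the following property. Let $\rho$ be a positive integer. Let $1\le n_0\le\dots\le n_q$ and $1=L_0\le\dots\le L_q$ be powers of four such that*
$$
2\rho n_q\le T,\qquad \rho L_i^2\le c\,n_i\quad(0\le i\le q),\qquad R\le cN_i\quad(1\le i\le q),\tag{1}
$$
*where*
$$
N_i=\max\Big(1,\frac{n_i}{\rho n_{i-1}}\Big)^{1/2}\max\Big(1,\frac{L_i}{\rho L_{i-1}}\Big)^{(K-2)/2}.
$$
*Then some finitely supported prior satisfies*
$$
I(\mu;Z)\le\log(3q+5),\qquad \mathcal{BR}^Z_P(T)\le C\ln T,\qquad \mathcal{BR}_P(T;q,R)\ge\rho/C.
$$

The proof is in Appendix B.1. The proposition offers two ways to use up a question. We can multiply $n_i$ by about $\rho R^2$, within the range from $\rho$ to $T/\rho$. We can also multiply $L_i$ by about $\rho R^{2/(K-2)}$, within the range from $1$ to $\sqrt T/\rho$. These two options account for $\Psi_1$ and $\Psi_2$.

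**Theorem 3.2.** *Suppose $q<\Psi-1$. Then there is $\delta>0$ such that, for all large $T$, some prior satisfies*
$$
I(\mu;Z)\le\log(3q+5),\qquad \mathcal{BR}^Z_P(T)=O(\ln T),\qquad \mathcal{BR}_P(T;q,T^{b+\delta})\ge T^{r+\delta}.
$$
*If $K=2$ or $r=0$, the same holds whenever $q<\Psi$.*

Appendix B.2 gives the choice of sequences.

## 4 Regret Upper Bounds Using Policy Emulation

Throughout this section, put $\rho=T^r$, $B=T^b$, $h=\lceil\ln T\rceil$ and $\lambda=2\sqrt{\ln T}$. The source holds an arbitrary policy $p$.

### 4.1 Reducing a Policy to a Table

A policy may depend on every digit of every observation. We remove this dependence using sufficiency and a randomized rounding whose error is exactly Gaussian.

Define block boundaries by $t_0=0$ and $t_{j+1}=t_j+hg_j$, where $g_j=1+\lfloor t_j/h^2\rfloor$. Then
$$
(1+1/h)\,t_j\le t_{j+1}\le(1+1/h)\,t_j+h,\tag{2}
$$
so only $O(h^2)$ boundaries lie in $[0,T]$.

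A *state* $s=(m,x)$ gives each arm a count $m_a\in\{t_0,t_1,\dots\}$ and an average $x_a$, with $x_a=0$ when $m_a=0$. A *command* is either an arm or "stop". Command $a$ advances $m_a$ to the next boundary and updates $x_a$.

**Lemma 4.1.** *There is a rule, independent of $p$, that advances an arm from $t_j$ to $t_{j+1}$ using $(1+1/h)(t_{j+1}-t_j)$ pulls of that arm. There is also a map from states to commands, determined by $p$ and the seed. For every $\mu$, they satisfy the following.*

1. *For $j\ge1$, the value of $x_a$ at count $t_j$ is defined whether or not the commands reach that count, and has law $N(\mu_a,1/t_j)$. It lies on a grid determined by the seed, with spacing at least $1/((h+1)\sqrt{t_j})$.*
2. *Executed from $(0,0)$ without a time limit, the commands almost surely stop at counts $\bar m$ with $\sum_a\bar m_a\ge T$. Moreover, $G=\sum_a\bar m_a\Delta_a$ satisfies*
$$
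\mathbb EG\le(1+1/h)\,\mathrm{Reg}(p,\mu)+Kh.
$$

From now on, we consider only states on these grids.

### 4.2 Choosing When to Ask

Before each question, the learner makes extra pulls, called *probes*, to rule out most states. An arm with $k_a$ probes has a confidence interval $\Theta_a$, centered at their average, of length $|\Theta_a|=2\lambda/\sqrt{k_a}$. Put
$$
\ell_0=\max_a\min\Theta_a,\qquad d_a=(\ell_0-\max\Theta_a)_+.
$$
Given $\eta>0$, call arm $a$ *wide* if $|\Theta_a|^2>\eta\max(\eta,d_a)$. The procedure $\mathrm{Narrow}(\eta)$ repeatedly probes the wide arm with the longest interval, until no arm is wide.

**Lemma 4.2.** *If $\mu_a\in\Theta_a$ for all $a$ throughout a call to $\mathrm{Narrow}(\eta)$, the call incurs regret at most $12K\lambda^2/\eta$. Any call that finishes within the horizon has $\eta\ge T^{-1/2}$.*

The learner maintains two numbers. The first, $n$, tracks the largest count of the emulated policy. The second, $L$, tracks how much regret that policy has demonstrably incurred. Progress is measured by
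$$
\Phi(n,L)=\frac{\ln(n/\rho)}{\ln(\rho B^2)}+\frac{\ln L}{\ln(\rho B^{2/(K-2)})},
$$
with the second term omitted for $K=2$.

For a state $s=(m,x)$, let
$$
I_a=\Theta_a\cap\big[x_a-\lambda/\sqrt{m_a},\ x_a+\lambda/\sqrt{m_a}\big],
$$
with $I_a=\Theta_a$ if $m_a=0$. The state is *consistent* if every $I_a$ is nonempty. For such a state, define
$$
\ell=\max_a\min I_a,\qquad e_a=(\ell-\max I_a)_+,
$$
$$
n(s)=\max\big(\rho,\max_am_a\big),\qquad L(s)=\max\big(L,\max_am_ae_a\big).
$$
Arms with $e_a=0$ are its *contenders*. At the time of a question, a state is *covered* if:

- each of its counts lies between the current count and $T$;
- it is consistent and has at least two contenders;
- $\Phi(n(s),L(s))\le\Phi(n,L)+1$.

**The protocol.** Probe every arm once. Start from state $(0,0)$ with $n=\rho$ and $L=1$. Repeat the following steps until the horizon ends.

1. If $n>\rho$, choose an *anchor* arm $a_0$ with $m_{a_0}=n$, and probe it $\lceil\rho n/h\rceil$ times.
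2. Run $\mathrm{Narrow}(\eta)$ with $\eta=h^2/(\rho L)$.
3. Ask for the commands of all covered states.
4. Execute commands until the current state $s$ is not among them.
5. If $s$ is inconsistent, play arm 1 to the end. If it has only one contender, play that arm to the end. Otherwise, replace $(n,L)$ by $(n(s),L(s))$.

By Lemma 4.1, a stop command almost surely does not occur before the horizon ends. Both parties can list the covered states, so an answer needs $\lceil\log(K+1)\rceil$ bits per covered state.

**Lemma 4.3.** *At every question, the number of covered states is $\tilde O(B)$.*

Combining the three lemmas gives the upper bound.

**Theorem 4.4.** *Suppose $q>\Psi$. For all large $T$, the protocol asks at most $q$ questions, with answers of $\tilde O(T^b)$ bits. For every policy $p$ and every $\mu\in[0,1]^K$, its regret is at most*
$$
\Big(1+\frac{CT^r}{\ln T}\Big)\big(\mathrm{Reg}(p,\mu)+C\ln T\big).
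$$
*In particular, $\rho^*(T,q,R)=O(T^r+\ln T)$ for some $R=\tilde O(T^b)$.*

### 4.3 The Resulting Trade-off

**Corollary 4.5.** *Fix $K\ge2$ and $q\ge1$.*

1. *If $b>K/(4q)$, then uniformly over priors,*
$$
\mathcal{BR}_P(T;q,T^b)\le(1+o(1))\,\mathcal{BR}^Z_P(T)+O(\ln T).
$$
*If $0<b<K/(4q)$, then $\rho^*(T,q,T^b)\ge T^{\Omega(1)}$.*
2. *If $K=2$ and $0<b<1/(2q)$, then $\rho^*(T,q,T^b)=T^{(1-2qb)/(q+2)+o(1)}$.*
3. *If $K\ge3$ and $(\ln T)^C\le R\le T^{o(1)}$ for a large enough constant $C$, then*
$$
T^{3/(2q+8)-o(1)}\le\rho^*(T,q,R)\le T^{3/(2q+6)+o(1)}.
$$

Thus every additional question gives a polynomial saving in bits. When answers are short, the leading term of the exponent is $1/q$ for two arms and $3/(2q)$ for any larger fixed number of arms. The proofs for this section are in Appendix C.

## 5 Related Work

**Information and regret.** Russo and Van Roy (2016) bound regret by the entropy of the optimal decision. The catch-up question is due to Shufaro et al. (2025). Shufaro, Benor and Mannor (2026) study regret in terms of the entropy that remains after a model's recommendation. These works measure what is known about the optimal decision, whereas we measure the communication needed to use that knowledge. Our proofs do not rely on their bounds.

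**Queries and limited communication.** Bhaskara et al. (2022) and Bacchiocchi et al. (2026) study oracles that compare actions or reveal the best one. Huang et al. (2026) show that near-minimax regret with $W$ bits of memory requires $\Omega(K/W)$ batches. Lau et al. (2026) restrict feedback to one bit per batch. Our learner has unrestricted feedback, and its benchmark is a source with arbitrary partial knowledge. Rimon et al. (2022) also compete with a Bayes-optimal policy, by estimating the prior from training tasks. We know of no earlier trade-off between questions, bits and regret for this benchmark.

**Techniques.** The lower bound adapts the index problem (Kremer et al., 1999) and ideas from pointer chasing and round elimination (Nisan and Wigderson, 1993; Miltersen et al., 1998). Finding an epoch without interaction is an idea from batched bandits (Perchet et al., 2016; Gao et al., 2019). Lemma 4.1 combines the classical reduction to Markov rules (Bahadur, 1954; Derman and Strauch, 1966) with the layered multishift coupling of Wilson (2000). The probing procedure is a variant of successive elimination (Even-Dar et al., 2006).

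## 6 Conclusions and Future Work

We determined, to within one question, the interaction needed to catch up with an informed source in a Gaussian bandit. The cost depends on how finely the source's advice can vary with quantities that the learner has yet to measure. It can be polynomial in the horizon even when the source's mutual information with the model is constant.

**Limitations.** For $K\ge3$ and $r>0$, the theorems leave the range $\Psi-1\le q\le\Psi$ open. The results concern fixed $K$ and $q$, and the hidden powers of $\ln T$ grow with $K$. Only answers are charged, and the emulation uses Gaussian observations. Finally, we allow the source arbitrary knowledge. The lower bound does not address the narrower case in which all its knowledge comes from earlier pulls on the same instance.

## A Table of Notations

| Notation | Description |
|---|---|
| $Z,\ U$ | The source's knowledge and the shared seed |
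| $q,\ R,\ \rho$ | Number of questions, bits per answer, regret ratio |
| $J_i,\ \xi_i$ | Address and entry of table $i$ |
| $(m,x)$ | Counts and averages of the emulated policy |
| $G$ | Regret associated with its final counts |
| $\Theta_a,\ d_a$ | Interval and certified gap from probes |
| $I_a,\ e_a$ | Interval and certified gap from probes and a state |

In the proofs, each arm's observations are drawn in advance as an independent sequence, called its *stack*.

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

The constant $c$ is taken small enough for the finitely many requirements below.

**Coded numbers.** Let $1\le k_0\le\dots\le k_q$ be powers of four. Put $k_{-1}=1$ and $\sigma_i=4^{-i-2}k_i^{-1/2}$ for $i\ge-1$. Draw independent digits $j_i$, uniform on $\{0,\dots,\sqrt{k_i/k_{i-1}}-1\}$, and set
$$
y=\sum_{i=0}^qj_i\sigma_i,\qquad y^{(i)}=\sum_{k=0}^ij_k\sigma_k.
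$$
We say that $y$ is *coded by* $(k_i)$.

Since $j_i\sigma_i<\sigma_{i-1}/4$ and $\sigma_i\le\sigma_{i-1}/4$, we have $y\in[0,1/12]$ and $0\le y-y^{(i)}<\sigma_i/3$. The prefix $y^{(i)}$ is uniform on $\sqrt{k_i}$ distinct multiples of $\sigma_i$. Any estimate within $\sigma_i/6$ of $y$ therefore gives $y^{(i)}$ when rounded to the nearest multiple of $\sigma_i$.

Suppose we observe $m$ samples from $N(y,1)$. Their average is sufficient. Given any prefix, its density is at most $\sup_{y\in[0,1/12]}\varphi_m(\cdot-y)$, where $\varphi_m$ is the density of $N(0,1/m)$. Integrating this envelope shows that the probability of guessing $y^{(i)}$ correctly is at most
$$
\min\Big\{1,\ k_i^{-1/2}\Big(1+\frac{\sqrt m}{12\sqrt{2\pi}}\Big)\Big\}.\tag{3}
$$

**The prior.** We first define a law $Q$. Independently draw $y_0$ coded by $(n_i)$, and $y_3,\dots,y_K$ coded by $(L_i)$. Address $i$ is
$$
J_i=(y_0^{(i)},y_3^{(i)},\dots,y_K^{(i)}).
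$$
Table $Z_i$ assigns an independent uniform symbol from $\{0,1,2\}$ to each possible value of $J_i$. Put $Z=(Z_0,\dots,Z_q)$ and $\xi_i=Z_i(J_i)$.

Let $D$ be the first index with $\xi_D\ne0$, or $D=q$ if there is none. With $w_i=L_i/n_i$, define
$$
\mu_a=\tfrac12+y_0+w_D\mathbf 1\{\xi_D=a\}\quad(a=1,2),\qquad \mu_a=y_a\quad(a\ge3).
$$
By (1), $w_i\le c$, so $\mu\in[0,1]^K$. Every arm $a\ge3$ has gap at least $5/12$.

The prior is obtained by reweighting:
$$
\frac{dP}{dQ}=\frac{1/L_D}{\mathbb E_Q[1/L_D]}.
$$
Since $L_0=1$ and $Q(D=0)=2/3$,
$$
\frac1{L_D}\le\frac{dP}{dQ}\le\frac{3}{2L_D}.\tag{4}
$$

**Mutual information.** The model is a function of the digits and of $(D,\xi_D)$, which has $2q+3$ possible values. Let $Q'$ make $Z$, the digits and this pair independent and uniform. By (4), $dP/dQ'\le\frac32(2q+3)$. Mutual information is at most the divergence from any product law, so $I_P(\mu;Z)\le\log(3q+5)$.

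**The informed agent.** For $i=0,1,\dots,q$, the agent pulls arm 1 exactly $\lceil C_1\ln T\rceil n_i$ times and each arm $a\ge3$ exactly $\lceil C_1\ln T\rceil L_i$ times. It estimates $J_i$ by rounding and reads $Z_i$ at that address. At the first nonzero entry, it commits to the named arm. If there is no such entry, or an estimated address is invalid, it commits to arm 1.

At a stage $i\le D$, the bias in estimating $y_0$ is at most
$$
w_D\le\sqrt{c/n_D}\le4^{-i-2}n_i^{-1/2}/12.
$$
For large $C_1$, with probability at least $1-1/T$, every sampling error is also at most one twelfth of the corresponding spacing. Then all addresses through $J_D$ are read correctly. Given $Z$ and the digits, the expected regret is therefore at most
$$
1+\sum_{i\le D}\lceil C_1\ln T\rceil\,(n_iw_D+KL_i)=O(L_D\ln T).
$$
Reaching the horizon earlier only lowers the regret. By (4), $\mathcal{BR}^Z_P(T)=O(\ln T)$.

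**An epoch without a question.** Fix any protocol. Let $\tau_i$ be the first round at whose end either arms 1 and 2 have $\rho n_i$ pulls in total, or the other arms have $\rho L_i$ pulls in total. Put $\tau_{-1}=0$. By (1), $\tau_0\le\dots\le\tau_q\le T$.

Epoch $i$ consists of rounds $\tau_{i-1}+1,\dots,\tau_i$ and may be empty. Assign each question to the round that follows it. Let $E_i$ be the event that epoch $i$ has no question. There are $q+1$ epochs, so some $E_i$ always occurs.

Let $Q_0$ be the experiment obtained from $Q$ by omitting the term $w_D$ from the observations. Under $Q_0$, the tables are independent of the digits and stacks. The event $\xi_0=\dots=\xi_{q-1}=0$ has probability $3^{-q}$. Hence there is a fixed $i$ for which
$$
F=E_i\cap\{\xi_0=\dots=\xi_{i-1}=0\}
\quad\text{satisfies}\quad Q_0(F)\ge\theta:=\frac{3^{-q}}{q+1}.
$$

**Earlier answers say little about $\xi_i$.** We work under $Q_0$. Let $W$ list the answers from epochs before $i$, padded to $q\lfloor R\rfloor$ bits. Let $V$ consist of all digits, all stacks, the seed, and the tables $Z_{-i}$ other than $Z_i$. We claim that
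$$
I(\xi_i;V,W)\le q2^Kc.\tag{5}
$$
Given $V$, the symbol $\xi_i$ is uniform. This proves (5) for $i=0$, because $W$ is then constant.

For $i\ge1$, let $Y$ contain the first $\rho n_{i-1}$ entries of stacks 1 and 2, and the first $\rho L_{i-1}$ entries of every other stack. Then $W$ is a function of $(Z,U,Y)$. For each address $j$, put
$$
\iota_v(j)=I(Z_i(j);W\mid V=v).
$$
This depends on $v$ only through $(Y,U,Z_{-i})$. The entries of $Z_i$ are independent given $V$, so $\sum_j\iota_v(j)\le qR$. Given $(Y,U,Z_{-i})$, the address $J_i$ has law $Q_0(J_i\in\cdot\mid Y)$. Therefore
$$
I(\xi_i;V,W)=\mathbb E\,\iota_V(J_i)\le qR\ \mathbb E\max_jQ_0(J_i=j\mid Y).
$$
The last expectation is the optimal probability of guessing $J_i$ from $Y$. It factors over the $K-1$ independent coded numbers. Apply (3) with $m=2\rho n_{i-1}$ to $y_0$, and with $m=\rho L_{i-1}$ to the others. The product is at most $2^{K-1}/N_i$, and (5) follows from (1).

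**The learner's regret.** From $(V,W)$, we can replay the run through round $\tau_{i-1}$ and onward until the next question. Thus $F$ is determined by $(V,W)$, and on $F$ so are all pulls through round $\tau_i$.

On $F$, let $S\in\{1,2\}$ be the less-pulled of arms 1 and 2 at that time, with ties going to arm 1. Put $F^*=F\cap\{\xi_i=S\}$. By (5) and Pinsker's inequality,
$$
Q_0(F^*)\ge\theta/3-\sqrt{q2^Kc}.
$$

The event $F^*$ implies $D=i$. Given the tables, digits and seed, it depends on stacks 1 and 2 only through their first $\rho n_i$ entries. When $D=i$, the divergence between the laws of those entries under $Q$ and $Q_0$ is at most $\rho n_iw_i^2/2\le c/2$ nats. The other stacks have the same law in both experiments. A second use of Pinsker's inequality gives
$$
Q(F^*)\ge\theta/3-\sqrt{q2^Kc}-\sqrt c\ge\theta/4.
$$

On $F^*$, either the worse of arms 1 and 2 has at least $\rho n_i/2$ pulls, or the remaining arms have $\rho L_i$ pulls. In both cases $\sum_t\Delta_{A_t}\ge\rho L_D/3$. By (4), the Bayesian regret under $P$ is at least $\theta\rho/12$. ∎

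### B.2 Proof of Theorem 3.2

For small $\delta>0$, put $r'=r+2\delta$, $b'=b+2\delta$ and $\rho=\lceil T^{r'}\rceil$. Suppose that nondecreasing sequences $(u_i)$ and $(v_i)$, with $v_0=0$, satisfy
$$
r'+\delta+2v_i\le u_i\le1-r'-\delta\qquad(0\le i\le q),\tag{6}
$$
$$
\tfrac12(u_i-u_{i-1}-r')_++\tfrac{K-2}2(v_i-v_{i-1}-r')_+\ge b'\qquad(1\le i\le q).\tag{7}
$$
Round $T^{u_i}$ and $T^{v_i}$ down to powers of four to obtain $n_i$ and $L_i$. Then (1) holds with $R=T^{b+\delta}$ for large $T$, and Proposition 3.1 proves the theorem. It remains to find the sequences.

First suppose that $q<\Psi-1$, or that $K=2$ and $q<\Psi$. We can write $q=q_1+q_2$ with nonnegative integers such that $q_1<\Psi_1$, and either $q_2<\Psi_2$ or $q_2=0$. For $K\ge3$, this follows from $q\le(\lceil\Psi_1\rceil-1)+(\lceil\Psi_2\rceil-1)$. Set
$$
(u_i,v_i)=\begin{cases}\big(r'+\delta+i(r'+2b'),\ 0\big),&i\le q_1,\\[2pt] \big(1-r'-\delta,\ (i-q_1)(r'+\tfrac{2b'}{K-2})\big),&i>q_1.\end{cases}
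$$
Condition (7) holds by construction. Monotonicity and (6) follow if both $q_1(r'+2b')$ and $2v_q$ are at most $1-2r'-2\delta$. These inequalities are strict at $\delta=0$, so they hold for small $\delta$.

Now suppose that $r=0$ and $q<\Psi=K/(4b)$. Set
$$
v_i=\frac{i(1-2r'-2\delta)}{2q},\qquad u_i=r'+\delta+2v_i.
$$
Then (6) holds. As $\delta\to0$, the left side of (7) tends to $K/(4q)>b$, so (7) also holds for small $\delta$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

**A Markov rule.** Run $p$ on Gaussian stacks divided into blocks at the boundaries $t_j$. Whenever it needs an observation beyond the opened blocks of arm $a$, issue command $a$ and open the next block. After round $T$, issue stop. The state records the number and the average of the opened entries of each stack.

The final counts sum to at least $T$. If $p$ pulls arm $a$ exactly $T_a$ times, then (2) gives $\bar m_a\le(1+1/h)T_a+h$. So this process satisfies part 2.

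Let $E_{m,c}$ be the event that the counts reach $m$ and the next command is $c$. It depends only on the randomness of $p$ and the first $m_a$ entries of each stack $a$. Given their averages $x$, these entries have a law that does not depend on $\mu$. Hence $f_{m,c}(x)=\Pr(E_{m,c}\mid x)$ does not depend on $\mu$ either. Define
$$
\kappa(c\mid m,x)=\frac{f_{m,c}(x)}{\sum_{c'}f_{m,c'}(x)},
$$
and let $\kappa$ choose stop when the denominator is zero.

Let $\nu_m$ be the sub-probability law of $x$ on the event that $m$ is reached. The law of $x$ on $E_{m,c}$ is $\kappa(c\mid m,x)\,\nu_m(dx)$. The next block is independent of $x$ and $E_{m,c}$. These two facts determine all the measures $\nu_m$, by induction on the number of opened blocks.

Both facts also hold for the process that draws each command from $\kappa$. The two processes therefore have the same law of final counts. Put one independent uniform variable for each count vector into the seed, and use it to sample from $\kappa$. No count vector is visited twice, so this gives the required map from states to commands.

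**Gaussian rounding.** Following Wilson (2000), consider the region
$$
\big\{(z,y):0<y<1,\ z_-(y)\le z<z_+(y)\big\},
$$
where $z_-(y)=-\sqrt{-2\ln(1-y)}$ and $z_+(y)=\sqrt{-2\ln y}$. Its section at $z$ has length $e^{-z^2/2}$. For a uniform point of the region, $z$ is therefore standard normal. Given $y$, it is uniform on an interval of length at least $\sqrt{2\ln2}>1$.

Given $\sigma>0$, draw $y$ from its marginal law. Then draw a uniformly shifted grid with spacing $\sigma(z_+(y)-z_-(y))\ge\sigma$. Round a real number $v$ to the unique grid point in $v+\sigma[z_-(y),z_+(y))$. For every $v$, the rounding error has law $N(0,\sigma^2)$.

**Executing a command.** Let $k=t_{j+1}-t_j=hg_j$. Pull arm $a$ exactly $(h+1)g_j$ times, obtaining an average $\bar X$. Round $t_jx_a+k\bar X$ as above, with $\sigma^2=k/(h+1)$, using an independent grid stored in the seed for this arm and block. Divide by $t_{j+1}$ to obtain the new $x_a$.

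The increment of the sum is Gaussian and independent of the previous sums. Its mean is $k\mu_a$, and its variance is
$$
\frac{kh}{h+1}+\frac{k}{h+1}=k.
$$
Thus the rounded averages have exactly the joint law of averages of Gaussian stacks, and part 2 continues to hold. They are defined from the stacks and grids alone, without reference to the commands.

Finally, (2) gives $k\ge t_{j+1}/(h+1)$. The grid for $x_a$ therefore has spacing at least $\sigma/t_{j+1}\ge1/((h+1)\sqrt{t_{j+1}})$. ∎

### C.2 Proof of Lemma 4.2

An optimal arm $*$ has $d_*=0$. Suppose arm $a$ is about to be probed, so that $|\Theta_a|>\eta$. If $*$ is wide, the selection rule gives $|\Theta_*|\le|\Theta_a|$. Otherwise $|\Theta_*|\le\eta<|\Theta_a|$. In either case,
$$
\Delta_a\le\max\Theta_*-\min\Theta_a\le d_a+2|\Theta_a|\le\frac{3|\Theta_a|^2}{\eta}=\frac{12\lambda^2}{\eta k_a}.
$$
The count $k_a\ge1$ increases with every probe, so each arm contributes regret at most $12\lambda^2/\eta$.

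If the call finishes, the arm attaining $\ell_0$ has $d_a=0$ and is not wide. Hence $\eta\ge|\Theta_a|\ge2\lambda/\sqrt T\ge T^{-1/2}$. ∎

### C.3 Proof of Lemma 4.3

There are $\tilde O(1)$ count vectors and sets of contenders. Fix a count vector $m$ and a set of contenders that occur together in some covered state. This fixes $n'=n(s)\ge n$.

For $K\ge3$, define $L'\ge L$ by $\Phi(n',L')=\Phi(n,L)+1$. For $K=2$, put $L'=L$. Every state being counted satisfies $m_ae_a\le L'$ for all $a$. Write
$$
\alpha=n'/n,\qquad\beta=L'/L,\qquad\gamma=\max(1,\beta/\rho)^{1/2},
$$
and note that $\eta L'=h^2\beta/\rho$.

An arm with $m_a=0$ has only one possible average. For any other arm, Lemma 4.1 gives the following rule. If $x_a$ lies within $2\lambda/\sqrt{m_a}$ of a specified interval of length $z$, then it has $\lesssim1+z\sqrt{m_a}$ possible values.

**Counting averages given $\ell$.** Specify $\ell$ to within $1/\sqrt{n'}$, which is at most $1/\sqrt{m_a}$. The distance from $\ell$ to $I_a$ is $e_a$, so $|x_a-\ell|\le e_a+\lambda/\sqrt{m_a}$. Also, $x_a$ lies within $\lambda/\sqrt{m_a}$ of $\Theta_a$. A contender therefore has $\lesssim1$ possible averages. Any other arm has
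$$
\lesssim1+\min(|\Theta_a|,L'/m_a)\sqrt{m_a}\le1+\sqrt{\eta L'}\lesssim\gamma
$$
possible averages.

To check the middle inequality, recall that no arm is wide. If $d_a\le\eta$, then $|\Theta_a|\le\eta$, and we bound the minimum by the geometric mean. If $d_a>\eta$, then $|\Theta_a|^2\le\eta d_a\le\eta e_a\le\eta L'/m_a$.

**Counting values of $\ell$.** We have $\ell\ge\ell_0$. The arm attaining $\ell$ has $\ell\in\Theta_a$, so $d_a=0$ and $|\Theta_a|\le\eta$. Hence $\ell\in[\ell_0,\ell_0+\eta]$. There are two cases.

*Case 1: $n=\rho$, or the anchor is a contender.* If $n=\rho$, then $\eta\le h^2/\sqrt{\rho n}$. If the anchor is a contender, then $\ell\in\Theta_{a_0}$, and step 1 ensures $|\Theta_{a_0}|\lesssim1/\sqrt{\rho n}$. Either way, $\ell$ lies in a fixed interval of length $\lesssim1/\sqrt{\rho n}$. At most $K-2$ arms are not contenders, so the number of states is
$$
\lesssim\max(1,\alpha/\rho)^{1/2}\,\gamma^{K-2}.\tag{8}
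$$
For $K=2$, this is the only case, and $\alpha\le\rho B^2$ finishes the proof.

*Case 2: the anchor is not a contender.* Put $t=m_{a_0}/n\in[1,\alpha]$. First specify $x_{a_0}$, which has
$$
\lesssim1+|\Theta_{a_0}|\sqrt{m_{a_0}}\lesssim\max(1,t/\rho)^{1/2}
$$
possible values. This determines $I_{a_0}$. Since $0\le\ell-\max I_{a_0}\le L'/m_{a_0}$, the value $\ell$ now lies in an interval of length at most
$$
\min(\eta,L'/m_{a_0})\le\sqrt{\eta L'/m_{a_0}}.
$$
At resolution $1/\sqrt{n'}$, this leaves $\lesssim\max(1,\alpha\beta/(\rho t))^{1/2}$ choices. Moreover,
$$
\max(1,t/\rho)\,\max\big(1,\alpha\beta/(\rho t)\big)\le\max(1,\alpha\beta/\rho).
$$
At most $K-3$ further arms are not contenders. The number of states is therefore
$$
\lesssim\max(1,\alpha\beta/\rho)^{1/2}\,\max(1,\beta/\rho)^{(K-3)/2}.\tag{9}
$$

For $K\ge3$, expression (9) also dominates (8). Its logarithm is convex in $(\ln\alpha,\ln\beta)$. By the definition of $L'$, this point lies on the segment whose endpoints correspond to
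$$
(\alpha,\beta)=(\rho B^2,1)\qquad\text{and}\qquad(\alpha,\beta)=(1,\rho B^{2/(K-2)}).
$$
Expression (9) equals $B$ at both endpoints, so it is at most $B$ on the segment. All the hidden powers of $\ln T$ depend only on $K$. ∎

### C.4 Proof of Theorem 4.4

**Questions and bits.** Initially $\Phi=0$, and every update in step 5 increases $\Phi$ by more than 1. A question is asked only if steps 1 and 2 finish within the horizon. By step 1 and Lemma 4.2, this requires
$$
n\le hT/\rho,\qquad L\le h^2\sqrt T/\rho.
$$
Thus $\Phi\le\Psi+o(1)<q$ at every question, whereas question $q+1$ would require $\Phi>q$. Lemma 4.3 bounds the answer length.

**Regret.** Use separate stacks for commands and probes. The commands executed by the learner form an initial part of the unlimited run of Lemma 4.1.

Consider the event that, at every count $k\le T$, every probe average and every rounded average is within $\lambda/\sqrt k$ of its mean. Its complement has probability at most $2KT\cdot2e^{-\lambda^2/2}=4K/T$, and contributes at most $4K$ to the expected regret.

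On this event, every visited state has $\mu_a\in I_a$ for all $a$. The state is therefore consistent, every optimal arm is a contender, and $e_a\le\Delta_a$. In particular, $L\le\max(1,G)$ throughout, and committing to a sole contender costs nothing. The remaining costs are as follows.

- The initial probes cost at most $K$.
- The commands cost at most $(1+1/h)G$.
- Each execution of step 1 costs at most $\rho n\Delta_{a_0}/h+1\le\rho G/h+1$.
- Each execution of step 2 costs at most $12K\lambda^2/\eta\le48K\rho(G+1)/h$.

Steps 1 and 2 are started at most $q+1$ times. The expected regret is thus at most $(1+C\rho/h)(\mathbb EG+C)$. Substituting Lemma 4.1 proves the stated bound. The bound on $\rho^*$ follows by taking $p=p_Z$, averaging over the prior, and taking the infimum over $(p_z)$. ∎

### C.5 Proof of Corollary 4.5

In the three cases, the threshold is respectively
$$
\Psi\big|_{r=0}=\frac{K}{4b},\qquad \Psi\big|_{K=2}=\frac{1-2r}{r+2b},\qquad \Psi\big|_{b=0,\ K\ge3}=\frac{3}{2r}-3.
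$$
For the upper bounds, solve $q>\Psi$ and apply Theorem 4.4. When $b>0$, the inequality survives a small decrease in $b$, which absorbs the logarithmic factors in the answer length.

For the lower bounds, apply Theorem 3.2 with $q<\Psi$ in the first two cases and $q<\Psi-1$ in the third. In parts 2 and 3, let $r$ approach the resulting threshold. ∎
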